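# Efficient Gaussian Reduction of Nonparametric Proportional Hazards Models

Claude

*Autonomous unpublished manuscript*

A randomized partial likelihood algorithm is shown to convert $n$ right-censored observations from the model $\lambda(t|x)=\exp\{\psi(x)\}\lambda_0(t)$ into one normal observation of $\psi$ with a known and asymptotically efficient covariance. The link $\psi$ is assumed to be bounded, and the probability of complete follow-up to be bounded away from zero. The baseline hazard and the censoring distribution need not be smooth. Suppose that $\psi$ is spanned by a well-conditioned basis whose squared length, usually of the order of its dimension, is at most $n/(\log n)^D$ for an absolute constant $D$. Then the error in total variation is smaller than every power of $1/n$. Conversely, on shrinking neighborhoods, a normal observation can reproduce the data along least favorable baseline hazards. Hence, locally and for every bounded loss concerning $\psi$, the model is as hard as a Gaussian shift, up to a factor $1+o(1)$ in the sample size. When the covariate density is bounded away from zero and infinity, the results extend with vanishing error to Hölder classes of smoothness $s>d/2$ in $d$ dimensions. The reduction to white noise is impossible for $s<d/2$.

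KEY WORDS: Asymptotic equivalence; Cox model; High-dimensional inference; Partial likelihood; Semiparametric efficiency.

## 1. INTRODUCTION

The model of Cox (1972) describes the effect of covariates on a survival time without specifying the baseline hazard. In its nonparametric version, the hazard of $T$ given $X=x$ is

$$\lambda(t|x)=\exp\{\psi(x)\}\lambda_0(t), \tag{1}$$

with both $\psi$ and $\lambda_0$ unknown. Fan, Gijbels and King (1997) and Chen and Zhou (2007) estimated $\psi$ by local partial likelihood. Chen, Guo, Sun and Wang (2010) introduced a global partial likelihood estimator for a scalar covariate and proved that its smooth linear functionals are efficient. They left open the treatment of several covariates and the choice of bandwidth. Efficiency results for additive links are given by Huang (1999) and Lin, He and Huang (2016).

Efficiency for linear functionals answers only some of the questions about an estimated function. Tests, confidence bands, nonlinear functionals and the amount of smoothing each require a further theory. All of them would become Gaussian problems if the whole estimate were normal, centered at the truth, with a known efficient covariance.

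The obstacle is dimension. With $p$ parameters, normal approximation of a likelihood estimator typically requires $p^2/n\to0$ (Portnoy, 1988). For example, in $p$ groups of $n/p$ exponential lifetimes, each estimate has skewness of order $(p/n)^{1/2}$, and the squares of these discrepancies add up to $p^2/n$. A similar restriction appears in the comparison of multinomial and normal experiments (Carter, 2002). Higher-order corrections allow $p$ close to $n$ for a single functional (Liu, Mukherjee, Newey and Robins, 2017; Koltchinskii and Li, 2023), but they do not give the joint distribution.

The closest earlier work is the theory of asymptotic equivalence with white noise; see Brown and Low (1996), Nussbaum (1996), Grama and Nussbaum (1998) and Ray and Schmidt-Hieber (2018). Reiß (2008) treated several dimensions for regression errors that are already normal. In these results the conditional distribution of the response is known up to the function of interest. In (1) it also involves an unknown baseline hazard and an unknown censoring mechanism.

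We construct an estimator $\hat\beta$ of the coefficients of $\psi$ in a given basis, together with a matrix $\hat\Sigma$, such that

$$\hat\beta\mid\hat\Sigma\ \sim\ N(\beta,\hat\Sigma),\qquad n\hat\Sigma=\{1+o(1)\}\mathcal I^{-1},$$

up to a total variation error smaller than every power of $1/n$. Here $\mathcal I$ is the efficient information matrix. The assumptions are a bounded link, complete follow-up with probability bounded away from zero, and a well-conditioned basis of squared length at most $n/(\log n)^D$. No sparsity is assumed. We also prove a local converse, which shows that only a vanishing fraction of the sample is lost in any decision problem about $\psi$ with bounded loss. Giving up this fraction is what allows us to pass from $p^2\ll n$ to $p$ nearly as large as $n$. We do not claim equivalence at identical sample sizes.

The main device is a *Gaussian step*. It takes a normal vector with unknown mean and, using fresh data, returns another normal vector whose mean has made one exact step along the population score. To our knowledge this is new. Several ingredients are borrowed:

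- the Poisson product identity of Bhanot and Kennedy (1985);
- the approximation of signed kernels by Markov kernels, as in Lou, Bresler and Pananjady (2024);
- the splitting of a normal vector by added noise, as in Rasines and Young (2023);
- Taylor expansions with independent factors, as in Koltchinskii and Li (2023);
- partial likelihoods of small random cohorts, as in Zeng, Tang, Ren and Ding (2024).

Section 2 describes the estimator, and Section 3 states the theorems. Section 4 applies them to discrete, smooth and additive covariate effects. Section 5 discusses limitations. The proofs are in the Appendix.

## 2. RANDOMIZED PARTIAL LIKELIHOOD

Let $C\le\tau$ be the censoring time, $\tilde T=\min(T,C)$, $\delta=I(T\le C)$ and $Y(t)=I(\tilde T\ge t)$. We observe $n$ i.i.d. copies of $(\tilde T,\delta,X)$. Write $\Lambda_0$ for the cumulative baseline hazard. Let $\varphi(x)\in\mathbb R^p$ be a known vector of basis functions, with $\psi$ equal or close to $\beta^\top\varphi$ plus a constant. We write $M^{\otimes2}=MM^\top$, and $\preceq$ for the semidefinite order.

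A *cohort* is a group of $m$ subjects. Let $\Phi$ be the $p\times m$ matrix with columns $\varphi(X_i)$. For $b\in\mathbb R^m$, define the partial likelihood score and its derivative by

$$u(b)=\nabla_b\sum_{i=1}^m\delta_i\Big[b_i-\log\sum_{j=1}^mY_j(\tilde T_i)e^{b_j}\Big],\qquad W(b)=-\nabla u(b).$$

Their population versions are

$$U(\theta)=E\{\Phi u(\Phi^\top\theta)\},\quad H(\theta)=E\{\Phi W(\Phi^\top\theta)\Phi^\top\},\quad \Gamma(\theta)=E[\{\Phi u(\Phi^\top\theta)\}^{\otimes2}].$$

The construction is motivated by an identity. If $V_1,V_2,\dots$ are i.i.d. vectors and their number is Poisson with mean $N$, then

$$E\prod_j(1+\mathrm i\,t^\top V_j/N)=\exp(\mathrm i\,t^\top EV_1).$$

The right side is the characteristic function of a point mass at the population mean. The factors on the left are not characteristic functions. However, each is very nearly one after it borrows a little variance from a normal noise. The total variance borrowed can be kept close to the usual sampling variance.

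Put $\ell=\lceil\log n\rceil$ and $\epsilon=\ell^{-a}$, where $a$ is a large absolute constant. Lemma 3 of the Appendix develops this idea into the Gaussian step. Given a gain matrix $A$ and about $N$ fresh cohorts, the step performs the transformation

$$N(\beta',\sigma^2I)\ \longmapsto\ N\big(\beta'+AU(\beta'),\ \Sigma\big) \tag{2}$$

without knowledge of $\beta'$ or $U$. The covariance $\Sigma$ can be chosen freely, subject to

$$\|AH(\beta')\|\le2,\qquad \Sigma\succeq\sigma^2\{I-AH(\beta')\}^{\otimes2}+\frac{A\Gamma(\beta')A^\top}{N}+\frac{\sqrt\epsilon}{n}I. \tag{3}$$

The first two terms of this bound are the covariance predicted by the delta method.

Let $B\ge1$ be the bound in the regularity conditions, and let $\alpha>0$ be a small constant depending only on $B$. Put $N_1=\lfloor n/\ell^4\rfloor$, $b_0=2B+3$ and $\chi(t)=\operatorname{sign}(t)(|t|-b_0)_+$. To *split* a normal vector is to turn it into independent normal vectors with the same mean (Lemma 1). Every operation below uses subjects that have not been used before.

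**Initialization.** Set $\sigma_0^2=1/n$ and draw $\theta_0\sim N(0,\sigma_0^2I)$.

**Iteration from $k$ to $k+1$, for $k<\ell^2$.** Split $\theta_k$ into $\theta_k'$ and $\theta_k''$, with variances $\sigma_k^2/\epsilon$ and $\sigma_k^2/(1-\epsilon)$. From $N_1$ pairs of subjects, let $w_i$ be the differences of their $\varphi$-values, and compute

$$\Xi_k=N_1^{-1}\sum_iw_i\chi(w_i^\top\theta_k').$$

Apply the Gaussian step to $\theta_k''$ with $m=2$, $A=\alpha I$, $N=N_1$ and $\Sigma=\sigma_{k+1}^2I$, where

$$\sigma_{k+1}^2=\sigma_k^2/(1-\epsilon)+(2B+1)/N_1 .$$

Subtract $\alpha\Xi_k$ to obtain $\theta_{k+1}$.

**Final step.** Split $\theta_{\ell^2}$ into $\theta'$ and $\theta''$ with equal variances. Let $\hat H$ be the average of $\Phi W(\Phi^\top\theta')\Phi^\top$ over $\lfloor n/\ell^3\rfloor$ cohorts of size $\ell$, or $I$ if this average is singular. Put

$$N_2=\lfloor n(\ell-1)/\ell^2\rfloor,\qquad \hat\Sigma=(1+1/\ell)\hat H^{-1}/N_2 .$$

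Obtain $\hat\beta$ by applying the Gaussian step to $\theta''$ with $m=\ell$, $A=\hat H^{-1}$, $N=N_2$ and $\Sigma=\hat\Sigma$. Set $\hat\psi=\hat\beta^\top\varphi$.

**Remark 1.** For large $n$, at most $n$ subjects are used. The iterations use $O(n/\ell^2)$ of them and remove the bias. The final step uses nearly all the others and supplies the efficiency.

**Remark 2.** The score is bounded, so it corrects large errors in the fitted link only slowly. The shift $\Xi_k$ corrects them quickly. With high probability it is exactly zero once the fitted link is close to the truth.

## 3. ASYMPTOTIC THEORY

Conditions (C1)-(C5) are stated in the Appendix. They require that $\psi$ be bounded, that $\Lambda_0(\tau)$ be bounded away from zero and infinity, and that $P(C=\tau|X)$ be bounded away from zero. They also require that $\varphi(X)$ be well conditioned with $|\varphi|^2\le n/(\log n)^D$. Finally, $\psi$ must lie within uniform distance $\rho\le n^{-1/2}$ of $\beta^\top\varphi$ plus a constant.

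For a function $g$, let $\bar g(t)=E\{Y(t)e^{\psi(X)}g(X)\}/E\{Y(t)e^{\psi(X)}\}$, and define

$$\langle g,g\rangle=E\int_0^\tau\{g(X)-\bar g(t)\}^2Y(t)e^{\psi(X)}d\Lambda_0(t). \tag{4}$$

This is the efficient information for the direction $g$. It equals $E[\delta g(X)\{g-\mathcal Ag\}(X)]$, where $\mathcal A$ is the Fredholm operator of Chen et al. (2010). Let $\mathcal I$ be the matrix of (4) in the basis $\varphi$.

Below, $K$ and $c$ denote positive constants depending only on $B$. We write $e_n$ for a bound of the form

$$e_n=\sqrt n\,\rho\,(\log n)^D+O(n^{-r}),$$

valid for every $r>0$ and uniformly over the distributions considered.

**Theorem 1.** *There is an absolute constant $D$ such that, under (C1)-(C5), the following hold.*

*(i) The distribution of $(\hat\Sigma,\hat\beta)$ is within total variation distance $e_n$ of that of $(\hat\Sigma,\beta+\hat\Sigma^{1/2}\xi)$, where $\xi$ is standard normal and independent of $\hat\Sigma$.*

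*(ii) With probability $1-O(n^{-r})$ for every $r>0$,*

$$(1-K/\log n)\,\mathcal I^{-1}\preceq n\hat\Sigma\preceq(1+K/\log n)\,\mathcal I^{-1}.$$

**Remark 3.** The estimator depends only on the data, $\varphi$, $B$ and auxiliary random numbers. Any probability statement for the normal linear model with known covariance applies to it, with error at most $e_n$. For instance, $(\hat\beta-\beta)^\top\hat\Sigma^{-1}(\hat\beta-\beta)$ has the $\chi^2_p$ distribution to this accuracy. Simultaneous confidence bands and intervals adjusted for selection carry over in the same way.

**Remark 4.** Smoothing can be postponed until after the reduction. In the normal model, Mallows' criterion is an unbiased estimate of the quadratic risk of every linear smoother of $\hat\beta$. Guarantees in probability for the smoother it selects, such as those of Kneip (1994), hold here with the same error $e_n$.

We next show that the reduction loses almost nothing. Fix the distribution of $(X,C)$ and a reference pair $(\psi_*,\Lambda_*)$ satisfying (C1)-(C3). From now on in this section, compute $\bar g$ and (4) at this pair. Let $\Psi$ be a class containing $\psi_*$, whose members are bounded by $B$ and satisfy (C4) with a common $\rho$. For $0<\eta\le1$, put

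$$\mathcal N_\eta=\{(\psi,\Lambda_0):\ \psi\in\Psi,\ \|\psi-\psi_*\|_\infty\le\eta,\ |\log d\Lambda_0/d\Lambda_*|\le\eta\}.$$

In the white noise experiment $\mathcal G(\nu)$, one observes a Gaussian process $Z$ with

$$EZ(g)=\nu\langle g,\psi-\psi_*\rangle,\qquad \operatorname{cov}\{Z(g),Z(g')\}=\nu\langle g,g'\rangle .$$

The least favorable baseline for $\psi$ is $d\Lambda_\psi=\exp\{-(\bar\psi-\bar\psi_*)\}d\Lambda_*$.

**Theorem 2.** *Assume the setting just described and (C5). Let $\nu_\pm=n\exp\{\pm K(\eta+1/\log n)\}$, with $K$ sufficiently large. There are Markov kernels with the following properties.*

*(i) The first maps the survival data to within total variation distance $e_n$ of $\mathcal G(\nu_-)$, for every $(\psi,\Lambda_0)\in\mathcal N_\eta$.*

*(ii) The second maps $\mathcal G(\nu_+)$ to within total variation distance $e_n$ of the survival data under $(\psi,\Lambda_\psi)$, for every $\psi\in\Psi$ with $\|\psi-\psi_*\|_\infty\le\eta$.*

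*Consequently, consider any loss with values in $[0,1]$ that depends on $\psi$ and the action. Its minimax risks over $\mathcal N_\eta$ satisfy*

$$R_{\mathcal G(\nu_+)}-e_n\ \le\ R_{\rm Cox}\ \le\ R_{\mathcal G(\nu_-)}+e_n .$$

As $\eta\to0$, both $\nu_+/n$ and $\nu_-/n$ tend to one. Example 2 below shows that $e_n\to0$ for Hölder classes with $s>d/2$. The next result, an adaptation of the counterexample of Brown and Zhang (1998), shows that this threshold cannot be lowered.

**Theorem 3.** *Let $X$ be uniform on $[0,1]^d$, let $C=\tau$, and let $\Lambda_0=\Lambda_*$ be known, with $\Lambda_*(\tau)=1$. Take $\psi_*=0$, and let $\Psi$ be a Hölder ball of smoothness $s<d/2$ centered at zero. For any fixed $c_1>0$ and any sequence of kernels applied to the survival data, the largest total variation distance from $\mathcal G(c_1n)$ over $\{\psi\in\Psi:\|\psi\|_\infty\le n^{-1/2}\log n\}$ tends to one.*

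## 4. APPLICATIONS

Conditions (C1) and (C2) are assumed throughout this section.

**Example 1:** *A discrete covariate.* Let $X$ take $p+1$ values, each with probability of order $1/p$. Choose $\varphi$ to be an orthonormal basis, under the uniform distribution, of the functions with mean zero. Then $|\varphi|^2=p$ and $\rho=0$. Theorems 1 and 2 hold for $p\le n/(\log n)^D$. Thus a polylogarithmic number of subjects per category suffices for jointly normal and efficient estimates of all the log hazard ratios.

**Example 2:** *A smooth link.* Let $X$ have a density on $[0,1]^d$ that is bounded away from zero and infinity. Let $\psi$ belong to a Hölder ball of smoothness $s>d/2$. Divide the cube into about $n/(\log n)^{D+1}$ equal cells. Take a Lebesgue-orthonormal basis of the piecewise polynomials of degree $\lfloor d/2\rfloor$ with integral zero.

Then $|\varphi|^2=O(p)$ and $\rho=O(p^{-s'/d})$, where $s'=\min(s,\lfloor d/2\rfloor+1)$. Hence $e_n$ is at most $n^{1/2-s'/d}$ times a power of $\log n$, which tends to zero. Neither the cells nor the degree depend on $s$, so one reduction serves all these classes.

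**Example 3:** *The partial linear additive model.* Let

$$\psi(z,x)=\gamma^\top z+\psi_1(x_1)+\cdots+\psi_k(x_k),$$

with fixed dimensions and with each $\psi_j$ in a Hölder ball of smoothness $s>1/2$. Assume that $X$ has a density as in Example 2, that $Z$ is bounded, and that $E\operatorname{cov}(Z|X)$ is nonsingular. Let $\varphi$ consist of $z$ and the one-dimensional bases of Example 2. Again $e_n\to0$.

In particular, consider $\gamma$ and the functionals $\int w\psi_j$, with $w$ bounded and $\int w=0$. Their estimates are asymptotically normal with bias $O(\rho)$. Their variances attain the semiparametric bounds, because restricting (4) to a subspace cannot increase a variance bound. Chen et al. (2010) conjectured such efficiency for a backfitting estimator. Here it is obtained for a different estimator, with no smoothness of the design or censoring distributions.

## 5. CONCLUDING REMARKS

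Under the stated boundedness conditions, nonparametric proportional hazards regression reduces to a Gaussian problem at the cost of a vanishing fraction of the sample. The proof of Lemma 3 uses the partial likelihood only through the boundedness and analyticity of its score. The Gaussian step may therefore be useful for other estimating equations.

Several limitations remain. The estimator is randomized, and the exponent $D$ is large, so the result is theoretical and we report no numerical study. We have not shown that the global partial likelihood estimator itself has the properties in Theorem 1. The boundary case $s=d/2$, equivalence at identical sample sizes, and inference about $\Lambda_0$ are not treated.

## APPENDIX: PROOFS

### A.1. Regularity conditions and Lemmas

(C1) $T$ and $C$ are independent given $X$, $C\le\tau$, and $P(C=\tau|X)\ge1/B$.

(C2) $|\psi|\le B$, and $\Lambda_0$ is continuous with $1/B\le\Lambda_0(\tau)\le B$.

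(C3) $|\varphi(x)|^2\le\kappa$ for all $x$, $E\varphi(X)^{\otimes2}\preceq BI$, and $\operatorname{cov}\varphi(X)\succeq I/B$.

(C4) $\sup_x|\psi(x)-\beta^\top\varphi(x)-c_0|\le\rho\le n^{-1/2}$ for some $\beta$ and $c_0$.

(C5) $\kappa\le n/(\log n)^D$.

These conditions give $p\le B\kappa$, $P\{Y(t)=1|X\}\ge c$ on $[0,\tau]$, and $cI\preceq\mathcal I\preceq KI$.

A quantity is *negligible* if it is $O(n^{-r})$ for every $r$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. We write $x\prec y$ if $x\le K\ell^by$ for an absolute constant $b$ that does not depend on $a$. The symbol $O_\prec(y)$ denotes a term with norm $\prec y$, where matrix norms are operator norms. Only finitely many exponents $b$ occur. We take $a$ to be a large multiple of their maximum and set $D=21a$. Thus, for large $n$,

$$\kappa/n\le\epsilon^{20}.$$

We use the matrix Freedman inequality (Tropp, 2011). Suppose that a martingale of symmetric $k\times k$ matrices has increments of norm at most $j$ and predictable variation of norm at most $v^2$. Then its norm ever exceeds $t$ with probability at most $2k\exp\{-t^2/(2v^2+2jt/3)\}$. For $k\le n$, its norm is therefore $\prec j+v$ throughout, w.o.p. By discretizing time, the same holds for compensated sums over a Poisson process.

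The score $u$ is unchanged when a constant is added to all coordinates of $b$. It is analytic on $|\operatorname{Im}b|_\infty\le1$ and bounded there by $3m$, since $\operatorname{Re}\sum Y_je^{b_j}\ge\cos(1)\sum Y_j|e^{b_j}|$. For real $b$, Cauchy's inequality gives

$$|\nabla^ju(b)[v_1,\dots,v_j]|_\infty\le3m\,e^jj!\prod_{i=1}^j|v_i|_\infty . \tag{A.1}$$

**Lemma 1.** Let $\theta\sim N(\beta,P^{-1})$ with $P$ known, and suppose that $\sum_jM_j^\top M_j\preceq P$. Then independent vectors with distributions $N(M_j\beta,I)$ can be generated from $\theta$.

**Proof.** Stack the $M_j$ into a matrix $M$. Add independent $N(0,I-MP^{-1}M^\top)$ noise to $M\theta$. $\square$

In particular, $\theta$ can be split into independent normal vectors with mean $\beta$, provided that their precisions sum to at most $P$. In repeated splitting, each choice may depend on the parts already removed.

**Lemma 2.** Let $\gamma\in\mathbb R^k$ with $k\le2\ell$, and let $\Omega$ be a symmetric $k\times k$ matrix. Suppose that $\max(1,|\gamma|,\|\Omega\|)\le G\le n$, and put $L=G/\epsilon^2$. There is a random pair $(\xi,V)$, with distribution depending only on $(\gamma,\Omega,G)$, such that:

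(i) $|\xi|\prec L$, $\|V\|\le L^2$, $E\xi-\gamma$ is negligible, and $EV=\gamma\gamma^\top-2\Omega+O(\epsilon G^2)$.

(ii) Let $F(\xi,V)=N(\mu+M\xi,R-MVM^\top)$, where $R$ is positive definite and $R\succeq2L^2MM^\top$. With $\nabla$ the gradient in $\xi$, the signed measure

$$EF(\xi,V)-F(0,0)-(\gamma^\top\nabla+\nabla^\top\Omega\nabla)F(0,0)$$

has negligible total variation.

**Proof.** Put $q=\epsilon^5$ and $V_1=\gamma\gamma^\top-2\Omega$. Let $f_t$ be the density of $N(t\gamma,L^2I-t^2V_1)$, for $0\le t\le1$. Define

$$\tilde f=f_0-\gamma^\top\nabla f_0+\nabla^\top\Omega\nabla f_0,\qquad f=f_1+(\tilde f-f_1)/q .$$

Taking Fourier transforms shows that $\tilde f$ is the second-order Taylor approximation of $f_1$ about $t=0$.

On the cube $|\xi|_\infty\le L\ell$, the $j$th derivative of $\log f_t(\xi)$ in $t$ is $O_\prec(\epsilon^{2j})$, for $j=1,2,3$. Hence $f_1/f_0=1+O_\prec(\epsilon^2)$ and $(\tilde f-f_1)/f_0=O_\prec(\epsilon^6)$ there, so $f$ is positive on the cube. Moreover, $\int f=1$, $\int\xi f=\gamma$, and the integral of $(1+|\xi|)|f|$ outside the cube is negligible.

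With probability $1-q$, set $(\xi,V)=(\gamma,V_1)$. Otherwise set $V=L^2I$, and draw $\xi$ from $f$ restricted to the cube and normalized. Since $qL^2=\epsilon G^2$, (i) follows.

For (ii), convolution of normal distributions gives

$$F(\gamma,V_1)=\int f_1(\xi)F(\xi,L^2I)d\xi,\qquad F(\xi_0,0)=\int f_0(\xi-\xi_0)F(\xi,L^2I)d\xi .$$

Differentiate the second identity in $\xi_0$ and use $(1-q)f_1+qf=\tilde f$. The measure in (ii) is then exactly zero when $\xi$ has the signed density $f$. Restriction to the cube changes it negligibly. $\square$

**Lemma 3** (the Gaussian step). Assume (C3) and (C5). Let $2\le m\le\ell$, $N\le n$, $n/N\prec1$, $\sigma^2\prec1/n$ and $\|A\|\prec1$. There is a randomized map of a vector $\theta$ and at most $N+\ell\sqrt N$ cohorts, depending only on $(\sigma,A,N,\Sigma)$, with the following property. If $\theta\sim N(\beta',\sigma^2I)$ is independent of the cohorts and (3) holds, then the output is within negligible total variation distance of $N(\beta'+AU(\beta'),\Sigma)$. The bound is uniform in $\beta'$.

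**Proof.** The proof has four steps.

*Step (i). Reduce to a linear score.*

Split $\theta$ into three parts, with variances $\sigma^2/\epsilon$, $\sigma^2/\epsilon$ and $\sigma_1^2=\sigma^2/(1-2\epsilon)$. Call the first part $\theta^\circ$, and put $h=\beta'-\theta^\circ$. Subtracting $\theta^\circ$ from the third part gives $x_0\sim N(h,\sigma_1^2I)$, conditionally on $\theta^\circ$.

For every $x$, the variance of $\varphi(x)^\top h$ is $\prec\epsilon^{19}$. By Fubini's theorem and Markov's inequality, $\theta^\circ$ is w.o.p. such that $|h|\le1$ and $P(|\Phi^\top h|_\infty>\epsilon^9\mid\theta^\circ)$ is negligible. We condition on such a $\theta^\circ$.

Let cohorts arrive according to a Poisson process of rate $N$ on $[0,1]$. There are enough cohorts w.o.p. Select each one independently with probability $\epsilon^6$. For each selected cohort, generate from the second part of $\theta$ independent vectors

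$$v_1,\dots,v_\ell\sim N(\Phi^\top h,\epsilon^4I).$$

By Lemma 1, this needs the precision $\ell\epsilon^{-4}\sum\Phi\Phi^\top$, summed over the selected cohorts. Its norm is $\prec n\epsilon^2$ w.o.p., which is below the available $\epsilon/\sigma^2$. At negligible cost, we may therefore treat these vectors as always available.

For each cohort, put $W=W(\Phi^\top\theta^\circ)$ and

$$g=u(\Phi^\top\theta^\circ)+\epsilon^{-6}\sum_{j=2}^\ell\frac1{j!}\nabla^ju(\Phi^\top\theta^\circ)[v_1,\dots,v_j].$$

The sum is omitted if the cohort is not selected, or if some $|v_j|_\infty>\ell\epsilon^2$. By (A.1), the sum is $O_\prec(\epsilon^4)$. Hence

$$|g|\prec\epsilon^{-2},\qquad E(|g|^2\mid\Phi)\prec1 .$$

Since the $v_j$ are independent, $g-W\Phi^\top h$ is an unbiased estimate of the Taylor polynomial of $u(\Phi^\top\beta')$ of degree $\ell$, apart from the negligible effect of truncation. On $|\Phi^\top h|_\infty\le\epsilon^9$, the Taylor remainder is negligible. Writing $a^\circ=E(\Phi g)$ and $H^\circ=E(\Phi W\Phi^\top)$, we obtain

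$$\begin{gathered}a^\circ-H^\circ h=U(\beta')+\text{negligible},\\ H^\circ=H(\beta')+O_\prec(\epsilon),\qquad E(\Phi g)^{\otimes2}=\Gamma(\beta')+O_\prec(\epsilon).\end{gathered} \tag{A.2}$$

The triples $(\Phi,g,W)$ are i.i.d. and independent of $x_0$.

*Step (ii). Define the recursion.*

Let $\Pi_1=(I,0)^\top$ and $\Pi_2=(0,I)^\top$. The state consists of $z=(x,y)\in\mathbb R^{2p}$ and a symmetric $2p\times2p$ matrix $S$. Initially, $z=(x_0,0)$ and $S=\sigma_1^2\Pi_1\Pi_1^\top$.

When a cohort arrives, put

$$\gamma_1=g-W[\Phi^\top x],\qquad M=(\Pi_2A\Phi/N,\ S\Pi_1\Phi),$$

where $[\cdot]$ clips each coordinate to $[-\epsilon,\epsilon]$. Draw $(\xi,V)$ from Lemma 2 with

$$\gamma=\begin{pmatrix}\gamma_1\\0\end{pmatrix},\qquad \Omega=\frac12\begin{pmatrix}0&W\\W&0\end{pmatrix},\qquad G=1+|\gamma_1|+\|W\|.$$

Update $z$ to $z+M\xi$ and $S$ to $S+MVM^\top$. Note that $L\prec\epsilon^{-4}$, and that the conditional mean of $G^2$ given $\Phi$ and the past is $\prec1$.

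At time 1, output $\theta^\circ+x+y$ plus independent normal noise with covariance $\Sigma-(I,I)S(I,I)^\top$. If this matrix is not positive definite, output zero.

*Step (iii). Control the state.*

Define

$$J_t=\big(I-(1-t)AH^\circ,\ I\big),\qquad R_t=\Sigma-J_tS_tJ_t^\top,$$

and put $\omega=\sigma^2+1/n+\|A\Gamma(\beta')A^\top\|/N\prec1/n$. Stop the process as soon as $\|S_t\|>\ell\omega$, or the least eigenvalue of $R_t$ falls below $\sqrt\epsilon/(2n)$.

Before stopping, $\|M\|^2\prec\kappa/n^2$ and $\|E(G^2MM^\top)\|\prec n^{-2}$, the expectation being over the next cohort. The jumps of $S$ are thus $O_\prec(\epsilon^{12}/n)$, and their predictable variation is $O_\prec(\epsilon^4/n^2)$. In particular, $R_t\succeq\sqrt\epsilon I/(4n)$ up to and including the stopping time.

Put $\mathcal K=\Pi_2AH^\circ\Pi_1^\top$, so that $\|\mathcal K\|\le3$. By Lemma 2(i) and (A.2), the compensator of $S$ has derivative

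$$\Pi_2A\Gamma(\beta')A^\top\Pi_2^\top/N-\mathcal KS-S\mathcal K^\top+O_\prec(\epsilon/n).$$

The martingale part of $S$ is $O_\prec(\epsilon^2/n)$ w.o.p. Gronwall's inequality then gives $\|S_t\|\le K\omega$.

Since $dJ_t/dt=J_t\mathcal K$ and $J_t\Pi_2=I$, the terms involving $\mathcal K$ cancel in $J_tS_tJ_t^\top$. The martingale part of this product obeys the same bound as that of $S$. Hence, w.o.p. and up to the stopping time,

$$J_tS_tJ_t^\top=\sigma^2\{I-AH(\beta')\}^{\otimes2}+tA\Gamma(\beta')A^\top/N+O_\prec(\epsilon/n).$$

Together with (3), these two bounds show that w.o.p. the process is not stopped.

Next, fix a vector $v$ with $|v|^2\le\kappa$. For the stopped process, the jumps of $v^\top x_t$ are $v^\top\Pi_1^\top S\Pi_1\Phi\xi_2$, where $\xi_2$ is the second half of $\xi$. They have negligible conditional mean, size $\prec\epsilon^{16}$, and predictable variation $\prec\epsilon^{12}$. Also, $v^\top(x_0-h)$ is normal with variance $\prec\epsilon^{20}$. It follows that, for an independent cohort,

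$$\sup_tP(|\Phi^\top x_t|_\infty>\epsilon)\ \text{ is negligible.} \tag{A.3}$$

*Step (iv). Identify the distribution.*

For the stopped process, consider the random probability measure

$$F_t=N(\mu_t,R_t),\qquad \mu_t=J_tz_t+(1-t)Aa^\circ .$$

Let $\nabla$ now denote differentiation with respect to the mean. By the heat equation, between jumps

$$\frac{dF_t}{dt}=-(Aa^\circ-AH^\circ x_t)^\top\nabla F_t-\nabla^\top AH^\circ\Pi_1^\top S_tJ_t^\top\nabla F_t . \tag{A.4}$$

Before stopping, Lemma 2(ii) applies to the matrix $J_tM$, since $L^2\|J_tM\|^2\prec\epsilon^{12}/n$. Given the cohort, the expected jump of $F_t$ is therefore, up to a negligible term,

$$N^{-1}\big\{(A\Phi\gamma_1)^\top\nabla F_t+\nabla^\top A\Phi W\Phi^\top\Pi_1^\top S_tJ_t^\top\nabla F_t\big\}.$$

Average this over the cohort and multiply by the rate $N$. The result cancels (A.4) exactly, except for the clipping in $\gamma_1$.

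Both $\|R_t^{-1}\|$ and $E|x_t|^2$ are bounded by powers of $n$. By (A.3) and the Cauchy-Schwarz inequality, the expected effect of clipping is negligible. Dynkin's formula, applied to $F_t(\mathcal B)$ for each Borel set $\mathcal B$, shows that the expected terminal value of $F_t$ is within negligible total variation distance of

$$EF_0=N\big(h+A(a^\circ-H^\circ h),\Sigma\big).$$

If the process is not stopped, $F_1$ is the conditional distribution of the output minus $\theta^\circ$. The lemma follows from (A.2) and $\Sigma\succeq\sqrt\epsilon I/n$. $\square$

**Lemma 4.** Assume (C5) and $p\le B\kappa$. Let $\mu$ be a measure of mass at most $Kn$, and let $v$ be an $\mathbb R^p$-valued function with $|v|^2\le4\kappa$. Suppose that $Q=\int vv^\top d\mu$ has norm at most $Kn$, and put $P=Q+\sqrt\epsilon\,nI$. There is a kernel mapping $N(Ph,P)$ to within negligible total variation distance of the Poisson process with intensity $e^{v^\top h}d\mu$. The bound is uniform over all $h$ with $|v^\top h|\le\epsilon^8$ almost everywhere.

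**Proof.** We enlarge the Poisson experiment so that it has a nearly normal sufficient statistic.

Let $L=\epsilon^{-2}$ and $q=\epsilon^5$, and let $f_0$ be the $N(0,L^2)$ density. Define

$$f=f_0+\{f_0-f_0'+f_0''/2-f_0(\cdot-1)\}/q .$$

As in Lemma 2, $f$ is positive on $[-L\ell,L\ell]$. Let $f^+$ be its restriction to this interval. For complex $b$, the function $\mathcal M(b)=\int e^{bw-L^2b^2/2}f(w)dw$ satisfies

$$e^b+q\mathcal M(b)=1+q+b+b^2/2 . \tag{A.5}$$

Write $b=v^\top h$. Besides the original Poisson process, observe an independent auxiliary one with real marks $w$ and intensity

$$q\,e^{bw-L^2b^2/2}f^+(w)\,dw\,d\mu .$$

Let $Q'=L^2\sum_{\rm aux}vv^\top$. Its mean has norm $O(\epsilon n)$, so the event $\mathcal E=\{\|Q'\|\le\sqrt\epsilon\,n/2\}$ holds w.o.p. On $\mathcal E$, also observe $\zeta\sim N(Rh,R)$, where $R=\sqrt\epsilon\,nI-Q'$. Put

$$\mathcal S=\sum_{\rm orig}v+\sum_{\rm aux}wv+\zeta-\int v\,d\mu .$$

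On $\mathcal E$, the likelihood ratio of $h$ to $0$ is $\exp(h^\top\mathcal S)$ times a nonrandom factor, because $Q'+R$ is nonrandom. Hence the conditional distribution of the original process given $\mathcal S$ and $\mathcal E$ does not depend on $h$. This is our kernel.

It remains to show that $\mathcal S-Ph$ is nearly $N(0,P)$. Give all points independent uniform times in $[0,1]$. Let $Q_t'$ be the part of $Q'$ accumulated by time $t$, and put

$$z_t=\sum_{{\rm orig},\,\le t}v+\sum_{{\rm aux},\,\le t}(w-L^2b)v-t\int(1+b)v\,d\mu,$$

$$F_t=N\big(z_t,\ \sqrt\epsilon\,nI-Q_t'+(1-t)Q\big).$$

Stop if $\|Q_t'\|$ exceeds $\sqrt\epsilon\,n/2$. Then $F_0=N(0,P)$, and on $\mathcal E$ the measure $F_1$ is the conditional distribution of $\mathcal S-Ph$ given the points.

Replacing $f^+$ by $f$ changes the drift of $F_t$ negligibly in total variation. After this replacement, the Fourier transform of the drift at frequency $\vartheta$ is that of $F_t$ multiplied by

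$$\int\big[e^b(e^x-1)+q\{\mathcal M(b+x)-\mathcal M(b)\}-(1+b)x-x^2/2\big]d\mu,\qquad x=\mathrm i\,\vartheta^\top v .$$

The integrand vanishes by (A.5). Dynkin's formula completes the proof. $\square$

### A.2. Proof of Theorem 1

*Step 1. The iterates are normal.*

For a pair of subjects, write $w=\varphi(X_1)-\varphi(X_2)$ and $\varsigma(t)=e^t/(1+e^t)$. Given the covariates, the identity of the first subject to fail is independent of $\min(T_1,T_2)$ and of the censoring times. Therefore, for $m=2$,

$$U(\theta)=E\big[\pi\,w\{\varsigma(\psi(X_1)-\psi(X_2))-\varsigma(w^\top\theta)\}\big], \tag{A.6}$$

where $\pi=P\{\min(T_1,T_2)\le\min(C_1,C_2)\mid X_1,X_2\}\ge c$.

For every $\theta$ we have $0\preceq H(\theta)\preceq BI/2$ and $\Gamma(\theta)\preceq2BI$. Thus (3) holds at every iteration if $\alpha\le1/B$. Also, $\sigma_k^2\le K\ell^6/n$.

By Lemma 3, at negligible total cost we may assume that $\theta_k\sim N(\beta_k,\sigma_k^2I)$, conditionally on the earlier $\theta_j'$ and $\Xi_j$. Here

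$$\beta_0=0,\qquad \beta_{k+1}=\beta_k+\alpha\{U(\beta_k)-\Xi_k\}.$$

*Step 2. Their means converge geometrically.*

Condition on the past, and put $e=\beta_k-\beta$ and $\Delta=w^\top e$. W.o.p., all the pairs used for $\Xi_k$ satisfy $|w_i^\top(\theta_k'-\beta_k)|\le1$. Since $|w_i^\top\beta|\le2B+2$, we then have $|w_i^\top\theta_k'-\Delta_i|\le b_0$. Consequently,

$$|\chi(w_i^\top\theta_k')|\le|\Delta_i|,\qquad \Delta_i\,\chi(w_i^\top\theta_k')\ge\tfrac12\Delta_i^2I(|\Delta_i|>4b_0).$$

The pairs are independent of $e$, and $\Delta^2\le4\kappa|e|^2$. By Freedman's inequality, w.o.p.,

$$|\Xi_k|\le K|e|,\qquad e^\top\Xi_k\ge\tfrac12E\{\Delta^2I(|\Delta|>4b_0)\}-o(1)|e|^2 .$$

From (A.6) and (C4),

$$|U(\beta_k)|\le K(|e|+\rho),\qquad -e^\top U(\beta_k)\ge cE\{\Delta^2I(|\Delta|\le4b_0)\}-K\rho|e| .$$

Now $E\Delta^2\ge2|e|^2/B$. For a sufficiently small constant $\alpha$, it follows that

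$$|\beta_{k+1}-\beta|^2\le(1-c\alpha)|\beta_k-\beta|^2+K\rho^2 .$$

By (C2)-(C4), $|\beta|\le K$. Hence $\beta'=\beta_{\ell^2}$ satisfies, w.o.p.,

$$|\beta'-\beta|\le K\rho+\text{negligible},\qquad \sup_x|\varphi(x)^\top(\beta'-\beta)|\le K\epsilon^{10}. \tag{A.7}$$

*Step 3. Cohorts of size $\ell$ are nearly efficient.*

Take $m=\ell$, and evaluate $u$ and $W$ at the true values $Z_i=e^{\psi(X_i)}$, that is, at $b_i=\psi(X_i)$. The usual martingale identities give $E(\Phi u)=0$ and $E(\Phi u)^{\otimes2}=E(\Phi W\Phi^\top)$. Call this matrix $\mathcal I_m$.

For $g=v^\top\varphi$ and $g_i(t)=g(X_i)-\bar g(t)$,

$$v^\top\mathcal I_mv=m\,v^\top\mathcal Iv-E\int_0^\tau\frac{\{\sum_iY_i(t)Z_ig_i(t)\}^2}{\sum_iY_i(t)Z_i}\,d\Lambda_0(t),$$

with $0/0=0$. Given the risk set at $t$, the variables $Z_ig_i(t)$ of its members are i.i.d. with mean zero. The denominator is at least $e^{-B}$ times the size of the risk set. So the expected integrand is at most $KE\{Y_1(t)Z_1g_1(t)^2\}$. This proves

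$$(m-K)\mathcal I\preceq\mathcal I_m\preceq m\mathcal I. \tag{A.8}$$

*Step 4. The final step.*

By (A.1), (A.7) and (C4), the matrices $H(\beta')$ and $\Gamma(\beta')$ are both $\mathcal I_m+O_\prec(\epsilon)$. For an independent cohort, $|\Phi^\top(\theta'-\beta')|_\infty\le\epsilon$ w.o.p. Freedman's inequality therefore gives $\hat H=\mathcal I_m+O_\prec(\epsilon)$ w.o.p. Together with (A.8), this proves (ii).

Condition on $\theta'$, $\hat H$ and the past. With $A=\hat H^{-1}$, we have $\|I-AH(\beta')\|\prec\epsilon$ and

$$A\Gamma(\beta')A^\top/N_2=\hat H^{-1}/N_2+O_\prec(\epsilon/n).$$

The additional term $\hat H^{-1}/(\ell N_2)$ in $\hat\Sigma$ is at least $cI/(n\ell)$, so (3) holds. By Lemma 3, $\hat\beta$ has the conditional distribution $N(\beta'+AU(\beta'),\hat\Sigma)$, up to a negligible error.

The score has mean zero at the true link. Thus (A.1) and the Cauchy-Schwarz inequality give $|U(\beta')|\prec|\beta'-\beta|+\rho$. By (A.7), the conditional mean of this normal distribution is $\beta+O_\prec(\rho)$ plus a negligible term. Since $\hat\Sigma\succeq cI/n$, part (i) follows. $\square$

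### A.3. Proof of Theorem 2

Let $\mathcal I_*$ be the information matrix at the reference pair. Let $\beta$ and $\beta_*$ be the coefficients of $\psi$ and $\psi_*$ in (C4), and put $h=\beta-\beta_*$.

For $\nu\le Kn$, replacing $\psi-\psi_*$ by $h^\top\varphi$ changes the distribution in $\mathcal G(\nu)$ by at most $K\sqrt n\rho$. After this replacement, $Z(\varphi)\sim N(\nu\mathcal I_*h,\nu\mathcal I_*)$. The part of $Z$ orthogonal to $\varphi$ is then independent noise with a known distribution.

*Part (i).* On $\mathcal N_\eta$, condition (C2) holds with $eB$ in place of $B$. The weight $P\{Y(t)=1|X\}e^{\psi(X)}d\Lambda_0(t)$ changes by a factor of at most $e^{K\eta}$. Since $\bar g$ minimizes (4) among all centering functions of $t$, we have $\mathcal I\succeq e^{-K\eta}\mathcal I_*$.

By Theorem 1, $\hat\Sigma\preceq(\nu_-\mathcal I_*)^{-1}$ w.o.p. Add normal noise with covariance $(\nu_-\mathcal I_*)^{-1}-\hat\Sigma$ to $\hat\beta-\beta_*$. Multiply by $\nu_-\mathcal I_*$ and adjoin the orthogonal noise. This is the required kernel.

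*Part (ii).* Put $v(x,t)=\varphi(x)-\bar\varphi(t)$. Under $(\psi,\Lambda_\psi)$, the hazard is within a factor $e^{4\rho}$ of

$$\exp\{\psi_*(x)+v(x,t)^\top h\}\,d\Lambda_*(t). \tag{A.9}$$

The two hazards give distributions of the sample within total variation distance $K\sqrt n\rho$. It therefore suffices to simulate (A.9) from a normal vector with mean $h$ and precision $\nu_+\mathcal I_*$. Note that $|v^\top h|\le2\eta+4\rho$.

Generate all the $(X_i,C_i)$ from their fixed distribution. Split off $\theta^\circ\sim N(h,I/(\epsilon n))$. Since $|\bar\varphi(t)|\le K$, w.o.p.

$$|v(X_i,t)^\top(h-\theta^\circ)|\le\epsilon^8\quad\text{for all } i \text{ and } t,$$

and $\|\sum_i\varphi(X_i)^{\otimes2}\|\le2Bn$.

Divide $[0,\tau]$ into $\ell$ intervals $(t_{k-1},t_k]$ of equal $\Lambda_*$-measure, and treat them in order. In the $k$th interval, let $\mu_k$ be the measure on pairs $(i,t)$ given by

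$$I(T_i>t_{k-1},\,C_i\ge t)\exp\{\psi_*(X_i)+v(X_i,t)^\top\theta^\circ\}\,d\Lambda_*(t).$$

It is determined by what has already been generated. Put $Q_k=\int vv^\top d\mu_k$.

Split off the precision $Q_k+\sqrt\epsilon\,nI$, and apply Lemma 4 with parameter $h-\theta^\circ$. Take the first point of subject $i$, if there is one, as its failure time. Provided that the precision is not exhausted, this simulates (A.9) with negligible error.

It remains to check the precision. Let $t_-$ be the left end of the interval containing $t$. Then

$$\sum_kQ_k\preceq e^{K(\eta+\epsilon)}\sum_{i=1}^n\int_0^\tau v(X_i,t)^{\otimes2}I(T_i>t_-,\,C_i\ge t)e^{\psi_*(X_i)}d\Lambda_*(t).$$

Under (A.9), the summands are i.i.d., with norm at most $K\kappa$ and mean at most $e^{K(\eta+1/\ell)}\mathcal I_*$. By Freedman's inequality, w.o.p. the total precision used satisfies

$$\epsilon nI+\sum_k(Q_k+\sqrt\epsilon\,nI)\preceq\nu_+\mathcal I_* .$$

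This proves (ii).

Finally, $(\psi,\Lambda_\psi)\in\mathcal N_\eta$ whenever $\psi\in\Psi$ and $\|\psi-\psi_*\|_\infty\le\eta$. Composing decision rules with the two kernels gives the risk inequalities. $\square$

### A.4. Proof of Theorem 3

Here $\langle g,g\rangle=(1-e^{-1})\operatorname{var}g(X)$. Put $a_n=n^{-1/2}\log n$ and $k=\lfloor c_2a_n^{-1/s}\rfloor$, where $c_2$ is small. Since $s<d/2$, we have $k^d/(n\log^2n)\to\infty$.

Divide the cube into $k^d$ equal cells. Let $g_j$ be rescaled copies of a nonzero smooth function with integral zero and supremum norm at most one, supported inside the cells. For independent random signs $\varepsilon_j$, put $\psi=a_n\sum_j\varepsilon_jg_j$. For small $c_2$, this function belongs to $\Psi$.

In $\mathcal G(c_1n)$, let $\hat\varepsilon_j=\operatorname{sign}Z(g_j)$. The products $\varepsilon_j\hat\varepsilon_j$ are i.i.d., with positive mean of order $k^{-d/2}\log n$. Hence the event

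$$\sum_j\varepsilon_j\hat\varepsilon_j>(k^d\log n)^{1/2} \tag{A.10}$$

has probability tending to one.

Given the survival data, the signs are independent, because the likelihood factorizes over the cells. If cell $j$ contains $n_j$ subjects, the poster mean of $\varepsilon_j$, that is, its conditional mean given the data, is at most $Ka_nn_j$ in absolute value. Consider any randomized guesses $\hat\varepsilon_j$ based on the data. The sum in (A.10) has conditional mean at most $K\sqrt n\log n=o(k^{d/2})$ and conditional variance at most $k^d$. By Chebyshev's inequality, the probability of (A.10) tends to zero.

For any sequence of kernels, the total variation distance averaged over the signs therefore tends to one, and so does its maximum. $\square$
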